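# Bursts of Trades-Through and the Minimax Delay of Disorder Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** An order that sweeps several limits of an order book produces several simultaneous trades-through, but it is a single piece of evidence about the order flow. We ask how many trades-through must pass, under Lorden's criterion, before a proportional change in the intensity of a marked Hawkes flow can be detected. We determine the minimax delay to first order for stable models with positive exponential kernels, whether the flow after the change is subcritical, critical or supercritical. The constant involves the exponential moments of the stationary excitation and can exceed the Kullback–Leibler constant. It is attained by a CUSUM reflected on a floor that measures how unlikely the current excitation is. This one rule is first-order optimal for every positive weighting of the order types. We also compute the delay of the ordinary likelihood-ratio CUSUM and, for light-tailed marks, characterize the models in which it is first-order optimal. It can lose a factor arbitrarily close to the maximal depth, even under arbitrarily weak self-excitation.

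**Keywords:** Quickest Detection, Minimax Optimality, Marked Hawkes Processes, Simultaneous Jumps, Large Deviations, Limit Order Book.

## 1 Introduction

The resilience of a limit order book can be monitored through its trades-through, the events in which a price level is exhausted. Pomponio and Abergel [1] document that these events cluster in time, and Muni Toke and Pomponio [2] model them with Hawkes processes. Chevalier, Hafsi and Ly Vath [3] add volume marks and treat a change of liquidity regime as a disorder: at an unknown time, all intensities are multiplied by a factor $\rho$. They measure both the delay and the time to false alarm in trades-through, so an order of depth $k$ counts $k$ times.

When events arrive one at a time, this problem is well understood. Moustakides [6] proves that the CUSUM rule of Page [4] is minimax in the sense of Lorden [5] for independent observations. He keeps exact optimality for Itô processes by measuring time in Kullback–Leibler information [7]. El Karoui, Loisel and Salhi [8] do the same for doubly stochastic Poisson processes by counting events. In each case, one unit of delay always buys the same information. The extension to simultaneous jumps in [3] uses a CUSUM on the pooled count. It does not hold as stated (Remark 4.2), and we do not use it.

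With simultaneous jumps, delay and information separate. Each order brings the same mean information $I$, whatever its depth, while the mean depth varies with the state of excitation. A disorder that begins during a burst of deep orders is therefore expensive to detect. But large bursts are rare, so a detector can afford to be more suspicious during them. Our question is how these two effects balance: **what is the minimax number of trades-through needed for detection, and which rule attains it?**

Let $\pi$ be the required run length, $\bar a$ the long-run mean depth after the change, and $b^*$ the largest mean depth of triggered orders. We prove that the minimax delay is equivalent to $(\log\pi)/s^*$ for an explicit constant $s^*$, and that the delay of the likelihood-ratio CUSUM is equivalent to $\max(\bar a,b^*)(\log\pi)/I$. Thus

$$\frac{\bar a}{I}\ \le\ \frac1{s^*}\ \le\ \frac{\max(\bar a,b^*)}{I}.$$

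Both inequalities can be strict in the same model. Then no rule attains the Kullback–Leibler constant $\bar a/I$, and CUSUM does not attain the minimax constant.

The general theory for dependent data, due to Lai [9] and developed by Pergamenchtchikov and Tartakovsky [10], gives conditions under which the Kullback–Leibler constant is attained. For Lorden's criterion, Lai's conditions are uniform in the pre-change history, and bursts destroy this uniformity. Wang et al. [11] construct a CUSUM for Hawkes networks and leave its delay asymptotics open. The closest result we know is that of Mei [12], who constructs dependent observations for which CUSUM is not asymptotically minimax. Here the failure comes from exponentially rare states of an ergodic process, and we find the constant throughout the model class. Our lower bound builds on Lai's change of measure. Our rule combines the head start of Lucas and Crosier [13] with the method of mixtures, used for change detection by Shin, Ramdas and Rinaldo [14].

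Section 2 sets up the order flow. Section 3 states the main theorems. Section 4 solves a one-factor model in closed form, and Section 5 concludes. The proofs are in the appendix.

## 2 Trades-Through and Marked Hawkes Processes

Orders come in $d$ types. A type records a side of the book and a depth. An order of type $i$ produces $k_i$ simultaneous trades-through. All results hold for arbitrary real weights $k_i>0$.

For $d\times d$ arrays we write $\langle u,x\rangle=\sum_{i,j}u^{ij}x^{ij}$, $|x|=\sum_{i,j}|x^{ij}|$ and $x^i=\sum_jx^{ij}$. Inequalities are entrywise, and $\mathbf 1$ denotes an array or vector of ones. Let $(Bx)^{ij}=\beta_{ij}x^{ij}$. Let $\xi_j$ be the array whose $j$-th column is $(\alpha_{ij})_i$ and whose other columns vanish.

**Definition 2.1 (Order flow).** The excitation $X_t\in\mathbb R_+^{d\times d}$ starts at $0$ and satisfies $\dot X=-BX$ between orders. Orders of type $i$ arrive with intensity $\lambda^i(X_{t-})$, where $\lambda^i(x)=\mu_i+x^i$. An order of type $j$ carries an independent impact $v$ with law $F_j$ and adds $v\xi_j$ to $X$.

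Let $N^i$ count the orders of type $i$, and put

$$N=\sum_iN^i,\qquad K=\sum_ik_iN^i,\qquad \lambda=\sum_i\lambda^i,\qquad \Lambda_t=\int_0^t\lambda(X_r)\,dr .$$

So $N$ counts orders and $K$ counts trades-through. The filtration $(\mathcal F_t)$ is generated by the times, types and impacts.

**Assumptions 2.1.** All $\mu_i,\alpha_{ij},\beta_{ij}$ are positive. The matrix $\Gamma=(\alpha_{ij}/\beta_{ij})$ has spectral radius $\nu<1$. Each $F_j$ has mean one, finite variance and support $[0,\infty)$.

**Remark 2.1.** This is the model of [3] with constant baselines and with each side split by depth. There the impact is a normalized power $\eta$ of an exponential volume. The assumptions on $F_j$ hold for every $\eta>0$, and $F_j$ has a finite exponential moment exactly when $\eta\le1$.

If all intensities are multiplied by $\rho>0$, the linear part of the drift of $X$ is

$$A_\rho x=-Bx+\rho\sum_ix^i\xi_i .$$

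This operator is irreducible and has nonnegative off-diagonal entries. Its Perron eigenvalue has the sign of $\rho\nu-1$ [15]. In particular $e^{A_1t}$ decays exponentially, so $\sup_t\mathbb E_x|X_t|\le C(1+|x|)$ when the flow starts from $x$.

We use the cluster representation of Hawkes and Oakes [16]. From the state $x$, founders of type $i$ arrive as a Poisson process of rate $\mu_i+(e^{-Bt}x)^i$, and each starts an independent cluster. Let $V_l$ be the contribution to $X_{l+1}$ of the clusters founded during $[0,1]$ at the rates $\mu_i$. Then

$$\mathbb EV_l=\int_l^{l+1}e^{A_1r}\sum_i\mu_i\xi_i\,dr$$

is exponentially small in $l$. The stationary excitation is $X_\infty=\sum_{l\ge0}V_l$, with independent terms. For each $t$, it has the law of $X_t+X_t'$, where $X'_t\ge0$ is independent of $X_t$.

**Definition 2.2.** The exponential moment domain of the flow is

$$\mathcal U=\{u:\ \mathbb E\,e^{\langle u,X_\infty\rangle}<\infty\}.$$

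The set $\mathcal U$ is convex and contains $0$. It is also a lower set: if $u\in\mathcal U$ and $u'\le u$, then $u'\in\mathcal U$.

## 3 Sequential Change-Point Detection: the minimax delay and an optimal stopping scheme

Fix $\rho>0$ with $\rho\ne1$. Under $\mathbb P_\theta$, the intensities become $\rho\lambda^i(X_{t-})$ after time $\theta$, and the impact laws do not change. Under $\mathbb P_\infty$ there is no disorder. The corresponding expectations are $\mathbb E^\theta$ and $\mathbb E$. A further subscript $x$ means that $X_0=x$.

For $t\ge\theta$, the density of $\mathbb P_\theta$ with respect to $\mathbb P_\infty$ on $\mathcal F_t$ is $e^{\ell_t-\ell_\theta}$, where

$$\ell_t=N_t\log\rho-(\rho-1)\Lambda_t .$$

Put $I=\log\rho-1+1/\rho>0$. Then

$$\ell_t-IN_t=(1-1/\rho)(N_t-\rho\Lambda_t)\tag{1}$$

is a $\mathbb P_0$-martingale, so $I$ is the information per order.

We study the problem posed in [3], on an infinite horizon. For a stopping time $\tau$, let

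$$\widetilde C(\tau)=\sup_{\theta\ge0}\operatorname*{ess\,sup}\mathbb E^\theta\big[(K_\tau-K_\theta)^+\mid\mathcal F_\theta\big],\qquad C^*(\pi)=\inf\{\widetilde C(\tau):\ \mathbb EK_\tau\ge\pi\}.$$

Two features of the post-change flow enter the answer. The first is its long-run mix of types, a probability vector $\bar p$.

- If $\rho\nu<1$, then $\bar p$ is proportional to $(\mathrm{Id}-\rho\Gamma)^{-1}\mu$.
- If $\rho\nu\ge1$, then $\bar p$ is proportional to $(\omega^i)_i$, where $\omega$ is the right Perron vector of $A_\rho$.

The long-run mean depth is $\bar a=\sum_ik_i\bar p_i$.

The second feature is the response to an initial excitation. For $f\in\mathbb R^d$, define the array $u_t^f$ by

$$\langle u^f_t,x\rangle=\rho\int_0^t\sum_if_i\,(e^{A_\rho r}x)^i\,dr .$$

Put $\mathbf n_t=u_t^{\mathbf 1}$ and $\mathbf k_t=u^k_t$. Then $\langle\mathbf n_t,x\rangle$ and $\langle\mathbf k_t,x\rangle$ are the mean numbers of orders and of trades-through that $x$ generates within time $t$ of the disorder. For $t>0$, all entries of $\mathbf n_t$ and $\mathbf k_t$ are positive and increasing in $t$.

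**Definition 3.1.** Let $u_{s,t}=s\mathbf k_t-I\mathbf n_t$ and

$$s^*=\sup\{s\ge0:\ s\bar a\le I\ \text{ and }\ u_{s,t}\in\mathcal U\ \text{ for all }t>0\}.$$

Since $\mathcal U$ is a lower set, the admissible values of $s$ form an interval, and $I/\max_ik_i\le s^*\le I/\bar a$.

**Theorem 3.1.** *Under Assumptions 2.1, for every $\rho\neq1$,*

$$\lim_{\pi\to\infty}\frac{C^*(\pi)}{\log\pi}=\frac1{s^*}.$$

*Proof.* See Appendix A.1. ∎

**Remark 3.1.** Let $J(x)=\sup_{u\in\mathcal U}\langle u,x\rangle$. The closure of $\mathcal U$ is the intersection of the half-spaces $\langle u,x\rangle\le J(x)$, $x\ge0$. Replacing $\mathcal U$ by its closure does not change $s^*$, because $\mathbf k_t$ has positive entries. Hence

$$\frac1{s^*}=\max\Big\{\frac{\bar a}{I},\ \sup_{t>0,\ x\ge0,\ x\ne0}\frac{\langle\mathbf k_t,x\rangle}{J(x)+I\langle\mathbf n_t,x\rangle}\Big\}.$$

The numerator is the cost of a burst in trades-through. The denominator adds the information that the burst supplies after the change to the rarity $J(x)$ of the burst before it.

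This formula suggests crediting the rarity of the current state to the CUSUM statistic.

**Definition 3.2 (CUSUM with an excitation floor).** For $u$ in the interior $\mathcal U^\circ$, let $\mathcal Z(u)=\mathbb E[\lambda(X_\infty)e^{\langle u,X_\infty\rangle}]$. Put

$$G(x)=\log\Big(1+\int_{\mathcal U^\circ}\frac{e^{\langle u,x\rangle-|u|^2}}{\mathcal Z(u)}\,du\Big).$$

With $T_1<T_2<\cdots$ the order times and $\max\emptyset=-\infty$, define

$$W_t=\max_{n:\,T_n\le t}\{G(X_{T_n-})+\ell_t-\ell_{T_n}\},\qquad \tau_h=\inf\{t:W_t\ge h\}.$$

The statistic is recursive. Between orders, $dW=-(\rho-1)\,d\Lambda$. At an order, $W$ is replaced by $\max\{W+\log\rho,\ G(X_{T_n-})\}$.

**Theorem 3.2.** *There is $c>0$ such that $\mathbb EK_{\tau_h}\ge ce^h$ for all $h>0$, and*

$$\limsup_{h\to\infty}\widetilde C(\tau_h)/h\le 1/s^* .$$

*Proof.* See Appendix A.1. ∎

**Remark 3.2.** The floor $G$ depends on neither $\rho$ nor $k$, and $\tau_h$ does not depend on $k$. The same rule is therefore first-order minimax whether one counts orders, trades-through, or any other positive weighting of the types.

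We now turn to the likelihood-ratio CUSUM,

$$\tau^{\mathrm C}_h=\inf\{t:\ \ell_t-\inf_{r\le t}\ell_r\ge h\}.$$

The mean depth of the orders directly triggered at lag $r$ by an order of type $j$ is

$$b_j(r)=\frac{\sum_ik_i\alpha_{ij}e^{-\beta_{ij}r}}{\sum_i\alpha_{ij}e^{-\beta_{ij}r}} .$$

Let $b^*=\sup_{j,\,r>0}b_j(r)$.

**Theorem 3.3.** *Under Assumptions 2.1,*

$$\lim_{h\to\infty}\frac{\widetilde C(\tau^{\mathrm C}_h)}{\log\mathbb EK_{\tau^{\mathrm C}_h}}=\frac{\max(\bar a,b^*)}{I}.$$

*Proof.* See Appendix A.1. ∎

We call CUSUM *first-order optimal* when this limit equals $1/s^*$.

**Theorem 3.4.** *Suppose also that every $F_j$ has a finite exponential moment. Then CUSUM is first-order optimal if and only if $b^*\le\bar a$. When $\rho\nu\ge1$, this holds if and only if $b_j(r)$ depends on neither $j$ nor $r$.*

*Proof.* See Appendix A.1. ∎

**Remark 3.3.** The calibration in [3] has $\nu\approx0.83$ and tests $\rho=1.5$, so the post-change flow is supercritical. In this range, with light-tailed impacts, any dependence of the triggered mean depth on the parent type or on the lag makes CUSUM suboptimal at first order.

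## 4 Explicit Results

### 4.1 A one-factor flow

Let $p$ and $q$ be positive probability vectors, and take

$$\mu_i=\mu_0p_i,\qquad\alpha_{ij}=\alpha q_i,\qquad\beta_{ij}=\beta,\qquad F_j=F .$$

Then $\nu=\alpha/\beta$. Exogenous orders have mean depth $a=\sum p_ik_i$, and triggered orders have mean depth $b=\sum q_ik_i=b^*$. Put $\kappa=\sup\{z\ge0:\mathbb Ee^{z|X_\infty|}<\infty\}$.

**Proposition 4.1.** *If $\rho\nu\ge1$, then $\bar a=b$ and $1/s^*=b/I$. If $\rho\nu<1$, then $\bar a=(1-\rho\nu)a+\rho\nu b$ and*

$$\frac1{s^*}=\max\Big\{\frac{\bar a}{I},\ \frac{b}{I+\kappa\beta(1-\rho\nu)/\rho}\Big\}.\tag{2}$$

*For exponential impacts, $\kappa\beta=(1-\nu)/\nu$. If $F$ has no exponential moment, then $\kappa=0$ and CUSUM is first-order optimal.*

*Proof.* See Appendix A.2. ∎

### 4.2 Comparison of the detection schemes

For exponential impacts and $\rho\nu<1$, there are three regimes.

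1. If $b\le a$, CUSUM attains the minimax constant $\bar a/I$.
2. If $0<\rho\nu I(b-a)\le(1-\nu)\bar a$, the minimax constant is still $\bar a/I$, but CUSUM has the larger constant $b/I$.
3. If $\rho\nu I(b-a)>(1-\nu)\bar a$, then $\bar a/I<1/s^*<b/I$.

The table evaluates the constants for $\rho=1/2$, $a=1.2$ and $b=2$. These depths are illustrative and are not estimated from data.

| $\nu$ | Kullback–Leibler, $\bar a/I$ | Minimax, $1/s^*$ | CUSUM, $b/I$ |
|---|---|---|---|
| 0.10 | 4.04 | 4.04 | 6.52 |
| 0.83 | 4.99 | 4.99 | 6.52 |
| 0.95 | 5.15 | 5.52 | 6.52 |

**Remark 4.1.** By Theorems 3.1 and 3.3, CUSUM never loses more than the factor $\max k_i/\min k_i$. This bound is sharp. As $\nu\downarrow0$ in (2), the loss factor tends to $b/a$ when $b>a$, and $b/a$ can be arbitrarily close to $\max k_i/\min k_i$.

**Remark 4.2 (The pooled CUSUM).** The rule in [3] reflects the process

$$U_t=K_t\log\rho-(\rho-1)\int_0^t\sum_ik_i\lambda^i(X_r)\,dr$$

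instead of $\ell$. With simultaneous jumps, $e^U$ is not a likelihood ratio.

To see the effect, take $p=q$ and integer depths that are not all equal. Then $1/s^*=a/I$, and in the clock $\Lambda$ the process $U$ is compound Poisson with drift. By the Cramér–Lundberg asymptotics for reflected processes [17], the run length at threshold $h$ is $e^{(\chi+o(1))h}$, where $\chi>0$ solves

$$\sum_ip_i(\rho^{\chi k_i}-1)=\chi a(\rho-1).$$

Strict convexity gives $\rho^{\chi a}-1<\chi a(\rho-1)$, which forces $\chi a<1$. Since $U-IK$ is a $\mathbb P_0$-martingale, the delay is $h/I+O(1)$. The pooled rule therefore has constant $1/(\chi I)>a/I$ and is not optimal. The run-length formulas in [3, Theorems 3.1 and 3.2] are those for unit jumps and would give $\chi=1$.

## 5 Conclusion and discussions

When delay is counted in trades-through, the rare states of a Hawkes flow affect the minimax delay at first order. The constant balances the rarity of a burst against the cost and information of its aftermath. A floor on the CUSUM statistic attains this balance for all weightings at once.

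The results are asymptotic in $\pi$. They assume known parameters, constant baselines and exponential kernels. We have not determined the second-order term or tested the rule on market data.

## A Appendix

### A.1 Proofs of the results of Section 3

We first estimate weighted counts after the disorder and deduce Theorem 3.2. We then prove the lower bound by creating a burst before the disorder. The ordinary CUSUM is treated last.

Constants $C$ may depend on the model and on fixed parameters such as $f,s,t,\varepsilon$. They never depend on $x,h,\Delta,\theta$ or the stopping time. We write $A=A_\rho$ and $N^f=\sum_if_iN^i$.

**Lemma 1.** *Let $f\in\mathbb R^d$.*

*(i) For fixed $t$,*

$$\mathbb E^0_x\big[(N^f_t-\langle u^f_t,x\rangle)^2\big]+\mathbb E^0_x\Big[\sup_{r\le t}(\ell_r-IN_r)^2\Big]\le C(1+|x|).$$

*(ii) Suppose that $\sum_if_i\bar p_i<0$. There is $T\in(0,\infty]$, finite when $\rho\nu\ge1$, such that $(u^f_t)_{t<T}$ is bounded and $u_t^f\le u^f_T$ for all finite $t\ge T$. For every stopping time $\sigma$ with $\mathbb E^0_xN_\sigma<\infty$,*

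$$\mathbb E^0_xN^f_\sigma\le\sup_{t\ge0}\langle u^f_t,x\rangle+C\Big(1+\sqrt{\mathbb E^0_xN_\sigma}\Big).$$

*Proof.* Put $\zeta=\rho\sum_i\mu_i\xi_i$ and $Z_t=\int_0^tX_r\,dr$. After the disorder,

$$X_t=x+AZ_t+\zeta t+M_t ,$$

where $M$ is a martingale. Let $M^*_t=\sup_{r\le t}|M_r|$. The impacts have finite variance, so Doob's inequality gives $\mathbb E^0_x(M^*_\sigma)^2\le C\,\mathbb E^0_xN_\sigma$. Solving the linear equation for $Z$, we get, for $0\le t'\le t$,

$$Z_t=e^{At'}Z_{t-t'}+\int_0^{t'}e^{Ar}\big(x+\zeta(t-r)+M_{t-r}\big)\,dr.\tag{3}$$

The compensator of $N^f$ is $\Pi_t=\rho\sum_if_i(\mu_it+Z^i_t)$.

For (i), taking $t'=t$ in (3) gives $|\Pi_t-\langle u_t^f,x\rangle|\le C(1+M^*_t)$ and $\mathbb E^0_xN_t\le C(1+|x|)$. The claim follows from Doob's inequality and (1). For (ii) we distinguish two cases.

**Case 1: $\rho\nu<1$.** Here $e^{Ar}$ decays exponentially, and we take $T=\infty$. Let $\bar x=-A^{-1}\zeta$. The vector $z=(\mu_i+\bar x^i)_i$ solves $z=\mu+\rho\Gamma z$, so it is a positive multiple of $\bar p$. By (3) with $t'=t$,

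$$\Pi_t\le\langle u_t^f,x\rangle+\rho t\sum_if_iz_i+C(1+M^*_t).$$

The middle term is nonpositive. Evaluate at $\sigma$ and take expectations.

**Case 2: $\rho\nu\ge1$.** Let $\gamma\ge0$ be the Perron eigenvalue of $A$, with left vector $w>0$ normalized by $\langle w,\omega\rangle=1$. By Perron–Frobenius, $e^{-\gamma r}e^{Ar}z\to\langle w,z\rangle\omega$. Since $\sum_if_i\omega^i<0$, there is $T<\infty$ such that

$$\sum_if_i(e^{Ar}z)^i\le0\qquad\text{for all }z\ge0,\ r\ge T.$$

This proves the assertions about $u^f_t$. Apply (3) with $t'=t\wedge T$. Its first term vanishes if $t\le T$. Otherwise it contributes a nonpositive amount to $\Pi_t$, because $Z_{t-T}\ge0$. Hence

$$\Pi_t\le\langle u^f_{t\wedge T},x\rangle+C(t+M^*_t).$$

It remains to bound $t$. Since $\gamma\ge0$, we have $\langle w,X_r\rangle\ge\langle w,\zeta\rangle r-CM^*_r$. Integrating gives $t^2\le C|Z_t|+CtM^*_t$, so $t\le C(\sqrt{|Z_t|}+M^*_t)$. Finally $\rho\,\mathbb E^0_x|Z_\sigma|\le\mathbb E^0_xN_\sigma$, and (ii) follows by Jensen's inequality. ∎

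We also record Wald's bound. Let $\sigma_y=\inf\{t:\ell_t\ge y\}$ for $y>0$. The overshoot is at most $|\log\rho|$, so (1), optional stopping and monotone convergence give

$$I\,\mathbb E^0_xN_{\sigma_y}\le y+|\log\rho|.\tag{4}$$

**Lemma 2.** *The floor $G$ is finite, and $\sup_t\mathbb E[\lambda(X_t)e^{G(X_t)}]<\infty$. For $0<s<s^*$, the function $H_s(x)=\sup_{t\ge0}\langle u_{s,t},x\rangle$ satisfies $H_s\le G+C$ on $\mathbb R_+^{d\times d}$.*

*Proof.* Use the decomposition of $X_\infty$ as $X_t+X_t'$, the monotonicity of $\lambda$, and Jensen's inequality for $X'_t$. They give

$$\mathcal Z(u)\ge e^{-C|u|}\,\mathbb E[\lambda(X_t)e^{\langle u,X_t\rangle}]$$

with $C$ independent of $t$. The case $t=0$ shows that $G$ is finite. Since $\int e^{C|u|-|u|^2}du<\infty$, Fubini's theorem gives the moment bound.

Now choose $s<s'<s''<s^*$. As $t\downarrow0$, the $(i,j)$ entry of $u_{s,t}/t$ tends to $\rho(sk_i-I)$, which is strictly increasing in $s$. So for a small $\delta>0$,

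$$u_{s,t}\le(t/\delta)\,u_{s',\delta}\quad(t\le\delta),\qquad u_{s,t}\le u_{s',t}\quad(t\ge\delta).$$

Apply Lemma 1(ii) to $f=s'k-I\mathbf 1$, and take $\delta<T$. The set $\mathcal K=\{u_{s',t}:\delta\le t\le T,\ t<\infty\}$ is bounded, and

$$H_s(x)\le\max\Big\{0,\ \sup_{u\in\mathcal K}\langle u,x\rangle\Big\}.$$

For some $\varepsilon>0$ and all $t\ge\delta$, we have $u_{s',t}+3\varepsilon\mathbf 1\le u_{s'',t}\in\mathcal U$. Since $\mathcal U$ is a lower set, $\mathcal K+[0,\varepsilon]^{d\times d}$ has compact closure in $\mathcal U^\circ$. The function $\mathcal Z$ is finite and convex on $\mathcal U^\circ$, hence bounded on that closure.

For $u\in\mathcal K$, restrict the integral defining $G$ to the cube $u+[0,\varepsilon]^{d\times d}$. As $x\ge0$, this gives $G(x)\ge\langle u,x\rangle-C$. Together with $G\ge0$, this proves the lemma. ∎

**Proof of Theorem 3.2.** Under $\mathbb P_\infty$, the process $e^\ell$ is a martingale. Apply Ville's inequality from each order time, then Lemma 2:

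$$\mathbb P_\infty(\tau_h\le S)\le\mathbb E\sum_{T_n\le S}e^{G(X_{T_n-})-h}=e^{-h}\int_0^S\mathbb E[\lambda(X_t)e^{G(X_t)}]\,dt\le CSe^{-h}.$$

Taking $S=e^h/(2C)$ gives $\mathbb E\tau_h\ge e^h/(4C)$. The run-length bound follows from $\mathbb EK_\tau\ge(\sum_ik_i\mu_i)\,\mathbb E\tau$.

For the delay, fix $0<s<s^*$ and $\theta$. Let $\hat T$ be the first order time after $\theta$, let $v$ be the impact of that order, and put $y=h-G(X_{\hat T-})\le h$. If $y\le0$, the alarm has sounded by time $\hat T$.

Otherwise it sounds no later than the time at which $\ell-\ell_{\hat T}$ reaches $y$. Condition on $\mathcal F_{\hat T}$ and write $x=X_{\hat T}$. Lemma 1(ii) with $f=sk-I\mathbf 1$, together with (4), gives

$$s\,\mathbb E^0_xK_{\sigma_y}\le H_s(x)+y+C(1+\sqrt h).$$

The arrays $u_{s,t}$ are bounded above, so Lemma 2 yields

$$H_s(x)\le H_s(X_{\hat T-})+Cv\le G(X_{\hat T-})+C(1+v).$$

Thus $s\,\mathbb E^0_xK_{\sigma_y}\le h+C(1+v+\sqrt h)$. Since $\mathbb E^\theta[v\mid\mathcal F_\theta]=1$,

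$$\widetilde C(\tau_h)\le\max_ik_i+h/s+C(1+\sqrt h).$$

Let $h\to\infty$ and then $s\uparrow s^*$. ∎

The lower bound needs two more lemmas. The first turns a bound on the alarm probability from quiet states into a bound on the run length.

**Lemma 3.** *There are constants $R,S_0,C$ with the following property. Let $S\ge S_0$ and $\epsilon_0>0$. Suppose that, for every $\theta$,*

$$\mathbb P_\infty(\tau\le\theta+S\mid\mathcal F_\theta)\ge\epsilon_0\quad\text{on }\{|X_\theta|\le R\}.$$

*Then $\mathbb EK_\tau\le CS/\epsilon_0$.*

*Proof.* Choose $S_0$ and $C_1$ so that $\mathbb E_x|X_S|\le|x|/2+C_1$ for $S\ge S_0$, and set $R=4C_1$. Let

$$P_l=\mathbb P_\infty(\tau>lS),\qquad Q_l=\mathbb E[\,|X_{lS}|;\ \tau>lS\,].$$

Then $Q_0=0$ and $Q_{l+1}\le Q_l/2+C_1P_l$. Hence $\sum_{l\le n}Q_l\le2C_1\sum_{l\le n}P_l$ for every $n$.

The hypothesis and Markov's inequality give

$$P_l\le(P_l-P_{l+1})/\epsilon_0+Q_l/R .$$

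Summing over $l\le n$ and letting $n\to\infty$, we obtain $\sum_lP_l\le2/\epsilon_0$. Finally, $\mathbb E_xK_S\le CS(1+|x|)$, so $\mathbb EK_\tau\le CS\sum_l(P_l+Q_l)\le CS/\epsilon_0$. ∎

The second shows that an excitation of size $m$ can be created at a cost linear in $m$.

**Lemma 4.** *Given $R,L>0$, there are a constant $C_0$ and deterministic times $t_m\le C_0m$ such that, for all $|x|\le R$ and integers $m\ge1$,*

$$\mathbb P_{\infty,x}\big(X_{t_m}\ge Lm\mathbf 1,\ |X_{t_m}|\le C_0m\big)\ge e^{-C_0m}.$$

*Proof.* Let $\bar\beta=\max\beta_{ij}$ and $c=\min\alpha_{ij}/3$. Divide time into consecutive slots of lengths $1/(\bar\beta l)$, $l\ge1$. Call a slot good if it contains exactly one order of each type, each with impact in $[1,2]$.

If the first $l$ slots are good, then at the end of slot $l$ we have $|X|\le R+Cl$ and $X\ge cl\mathbf 1$. The second bound follows by induction from $c(l+2)e^{-1/l}\ge cl$.

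Suppose that the first $l-1$ slots are good. On the paths for which slot $l$ is also good, each intensity stays between $c'l$ and $C'l$ during that slot, for fixed $c',C'>0$. The conditional probability that slot $l$ is good is therefore at least

$$(c'/\bar\beta)^d\,e^{-dC'/\bar\beta}\prod_jF_j([1,2])>0,$$

uniformly in $l$. Use $\lceil Lm/c\rceil$ slots. ∎

**Proposition A.1.** *Let $\mathcal R(\Delta)=\sup\{\mathbb EK_\tau:\widetilde C(\tau)\le\Delta\}$. Then*

$$\limsup_{\Delta\to\infty}\frac{\log\mathcal R(\Delta)}{\Delta}\le s^* .$$

*Proof.* Call the left side $\bar s$. It suffices to prove that $\bar s\le I/\bar a$, and that $\bar s\le s$ whenever $u_{s,t}\notin\mathcal U$ for some $t$. Let $\widetilde C(\tau)\le\Delta$, with $\Delta$ large. Take $R$ from Lemma 3.

*Step 1: the long-run bound.* Condition on $\mathcal F_\theta$, on the event $\{\tau>\theta,\ |X_\theta|\le R\}$, and restart the clock at $\theta$. Let $S=\Delta^2$, $\sigma=(\tau-\theta)\wedge S$ and $E=\{\tau\le\theta+S\}$.

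We have $\mathbb E^0_xK_\sigma\le\Delta$. Hence $\mathbb E^0_xN_\sigma\le C\Delta$ and $\mathbb E^0_x\sigma\le C\Delta$, so $\mathbb P_{0,x}(E)\ge1-C/\Delta$. For $0<c<\bar a$, Lemma 1(ii) with $f=c\mathbf 1-k$ gives

$$\mathbb E^0_xN_\sigma\le\Delta/c+C\sqrt\Delta .$$

By (1), the relative entropy of the two laws on $\mathcal F_\sigma$ is $I\,\mathbb E^0_xN_\sigma$. The data-processing inequality for the event $E$ yields

$$(1-C/\Delta)\log\frac1{\mathbb P_{\infty,x}(E)}\le I\Delta/c+C\sqrt\Delta+\log2 .$$

Lemma 3 gives $\bar s\le I/c$. Let $c\uparrow\bar a$.

For the remaining steps, fix $s,t$ with $u=u_{s,t}\notin\mathcal U$. Necessarily $s>0$ and $t>0$. Write $\mathsf k(x)=\langle\mathbf k_t,x\rangle$ and $\mathsf n(x)=\langle\mathbf n_t,x\rangle$. Both are bounded above and below by positive multiples of $|x|$ for $x\ge0$. Fix $\varepsilon>0$ and $s'>s$.

*Step 2: a burst forces an alarm.* We claim that there is $c_\varepsilon>0$ such that, for large $\Delta$ and every $\theta$,

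$$\mathbb P_\infty(\tau\le\theta+t\mid\mathcal F_\theta)\ge c_\varepsilon\,e^{-(1+\varepsilon)I\mathsf n(X_\theta)}\quad\text{on }\{\mathsf k(X_\theta)\ge(1+2\varepsilon)\Delta\}.\tag{5}$$

Work under $\mathbb P_\theta(\,\cdot\mid\mathcal F_\theta)$. By Markov's inequality, $K_\tau-K_\theta\le(1+\varepsilon)\Delta$ with probability at least $\varepsilon/(1+\varepsilon)$. By Lemma 1(i) and Chebyshev's inequality, with probability at least $1-C/\Delta$,

$$K_{\theta+t}-K_\theta>(1+\varepsilon)\Delta\qquad\text{and}\qquad\ell_{\theta+t}-\ell_\theta\le(1+\varepsilon)I\mathsf n(X_\theta).$$

On the intersection of these events, $\tau\le\theta+t$. Changing measure on $\mathcal F_{\theta+t}$ proves (5).

*Step 3: an efficient burst exists.* Put

$$\psi_l(y)=\mathbb E\big[e^{-I\mathsf n(V_l)};\ \mathsf k(V_l)\ge y\big].$$

We claim that there are arbitrarily large $y$ for which some $l$ satisfies $\psi_l(y)\ge e^{-s'y}$.

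Suppose not, and take $s<s''<s'$. Integrating $s''e^{s''y}\psi_l(y)$ over $y$ shows that

$$\sup_l\mathbb E\,e^{s''\mathsf k(V_l)-I\mathsf n(V_l)}<\infty .$$

With $p=s''/s>1$ we have $pu\le u_{s'',t}$, so $\sup_l\mathbb Ee^{p\langle u,V_l\rangle}<\infty$. The inequality $e^z-1\le e^z(1\wedge|z|)$ and Hölder's inequality then give

$$\mathbb Ee^{\langle u,V_l\rangle}\le1+C(\mathbb E|V_l|)^{1-1/p}.$$

Since $\mathbb E|V_l|$ decays exponentially, the partial products over $l$ are bounded. Fatou's lemma gives $u\in\mathcal U$, a contradiction.

*Step 4: amplifying the burst.* Fix such a pair $(y,l)$, and let $m=\lceil(1+2\varepsilon)\Delta/y\rceil$ and $L=e^{\bar\beta}\max_i\mu_i$.

If $x\ge Lm\mathbf 1$, founders of type $i$ arrive during $[0,1]$ at rate at least $m\mu_i$. Split their Poisson process. Under $\mathbb P_{\infty,x}$, the state $X_{l+1}$ then has the law of a sum of $m$ independent copies of $V_l$ and an independent remainder $X'\ge0$. Moreover $\mathbb E|X'|\le C(1+|x|)$, uniformly in $l$. By Jensen's inequality for $X'$,

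$$\mathbb E_x\big[e^{-I\mathsf n(X_{l+1})};\ \mathsf k(X_{l+1})\ge my\big]\ge e^{-C(1+|x|)}\psi_l(y)^m .$$

Combine this with Lemma 4, and put $\theta'=\theta+t_m+l+1$. On $\{|X_\theta|\le R\}$,

$$\mathbb E\big[e^{-I\mathsf n(X_{\theta'})};\ \mathsf k(X_{\theta'})\ge my\ \big|\ \mathcal F_\theta\big]\ge e^{-(C_2+s'y)m},$$

where $C_2$ does not depend on $y$, $l$ or $m$. Apply (5) at time $\theta'$, and then Jensen's inequality for the power $1+\varepsilon$:

$$\mathbb P_\infty(\tau\le\theta'+t\mid\mathcal F_\theta)\ge c_\varepsilon\,e^{-(1+\varepsilon)(C_2+s'y)m}.$$

Lemma 3, with $S=O(\Delta)$, gives

$$\bar s\le(1+\varepsilon)(1+2\varepsilon)(s'+C_2/y).$$

Let $y\to\infty$, then $\varepsilon\downarrow0$ and $s'\downarrow s$. ∎

**Proof of Theorem 3.1.** Proposition A.1 gives the lower bound. Theorem 3.2 with $h=\log(\pi/c)$ gives the upper bound. ∎

For the last two theorems, let $\mathcal C$ be the closed convex cone generated by the arrays $e^{-Br}\xi_j$, $r\ge0$. It contains $X_t$ and $X_\infty$. The formula

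$$e^{At}x=e^{-Bt}x+\int_0^te^{-B(t-r)}(A+B)e^{Ar}x\,dr$$

shows that $e^{At}$ preserves $\mathcal C$. By the definition of $b^*$, we have $\sum_ik_ix^i\le b^*|x|$ on $\mathcal C$. Therefore

$$\langle\mathbf k_t,x\rangle\le b^*\langle\mathbf n_t,x\rangle\qquad(x\in\mathcal C,\ t\ge0).\tag{6}$$

**Proof of Theorem 3.3.** *Run length.* Put $T_0=0$. Since $\ell$ is monotone between orders, the CUSUM statistic is at most

$$|\log\rho|+\max_{n\ge0:\,T_n\le t}(\ell_t-\ell_{T_n})^+ .$$

Ville's inequality, used as above, gives $\mathbb P_\infty(\tau_h^{\mathrm C}\le S)\le C(1+S)e^{-h}$ for large $h$. Conversely, (4) bounds the Lorden delay counted in orders by $(h+|\log\rho|)/I$. Proposition A.1 with all weights equal to one then gives $\log\mathbb EN_{\tau_h^{\mathrm C}}\le(1+o(1))h$. Hence $\log\mathbb EK_{\tau^{\mathrm C}_h}\sim h$.

*Upper bound on the delay.* The alarm sounds no later than the time at which $\ell-\ell_\theta$ reaches $h$. Let $c>\max(\bar a,b^*)$ and $f=k-c\mathbf 1$. By (6), the supremum in Lemma 1(ii) vanishes at $x=X_\theta$. With (4), this gives

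$$\widetilde C(\tau_h^{\mathrm C})\le ch/I+C(1+\sqrt h).$$

*Lower bound on the delay.* Proposition A.1 gives $\liminf\widetilde C(\tau^{\mathrm C}_h)/h\ge\bar a/I$. It remains to prove the same bound with $b_j(r)$ in place of $\bar a$, for each $j$ and $r>0$.

Let $x=e^{-Br}\xi_j$ and $\varepsilon\in(0,1)$. Choose $t$ so small that $\langle\mathbf k_t,x\rangle\ge(1-\varepsilon)b_j(r)\langle\mathbf n_t,x\rangle$. Define $y$ by $Iy\langle\mathbf n_t,x\rangle=1-\varepsilon$.

Consider the following deterministic history. An order of type $j$ occurs each time $\Lambda$ reaches a positive multiple of $\log\rho/(\rho-1)$. The first has impact $yh$, and all later ones have impact $0$. Let $\theta$ be $r$ time units after the first order, and keep the finitely many orders before $\theta$. Along this history, $\ell$ returns to $0$ at every order. So $|\ell|\le|\log\rho|$ on $[0,\theta]$, and $X_\theta=yhx$.

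Histories with the same types and nearby times and impacts have positive probability, because the intensities are positive and $F_j$ has full support. So, with positive probability,

$$\sup_{[0,\theta]}|\ell|\le|\log\rho|+1\qquad\text{and}\qquad|X_\theta-yhx|\le1 .$$

On this event, no alarm has occurred by time $\theta$ when $h$ is large. By Lemma 1(i), with conditional $\mathbb P_\theta$-probability at least $1-C/h$, the CUSUM statistic stays below $(1-\varepsilon/2)h$ until time $\theta+t$, and

$$K_{\theta+t}-K_\theta\ge(1-\varepsilon)\,yh\,\langle\mathbf k_t,x\rangle .$$

Thus $\liminf\widetilde C(\tau_h^{\mathrm C})/h\ge(1-\varepsilon)^3\,b_j(r)/I$. Let $\varepsilon\downarrow0$. ∎

**Proof of Theorem 3.4.** If $b^*\le\bar a$, the CUSUM constant is $\bar a/I\le1/s^*$, so CUSUM is first-order optimal. Suppose that $b^*>\bar a$. We must show that $s^*>I/b^*$.

We first check that $|X_\infty|$ has an exponential moment. Let $w>0$ be the left Perron vector of $A_1$, with eigenvalue $\gamma_1<0$, and put $\phi(x)=e^{\varepsilon\langle w,x\rangle}$. For a small fixed $\varepsilon>0$, the pre-change generator $\mathcal L$ satisfies

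$$\mathcal L\phi(x)\le\phi(x)\big(\varepsilon\gamma_1\langle w,x\rangle+C\varepsilon^2|x|+C\varepsilon\big)\le C'-\phi(x).$$

Dynkin's formula with localization gives $\sup_t\mathbb E\phi(X_t)<\infty$. Since $X_t$ converges in law to $X_\infty$, Fatou's lemma gives $\mathbb E\phi(X_\infty)<\infty$.

Fix $s_0\in(I/b^*,I/\bar a)$ and let $s=I/b^*+\delta\le s_0$, with $\delta>0$. By (6),

$$\langle u_{s,t},X_\infty\rangle\le\delta\langle\mathbf k_t,X_\infty\rangle .$$

If $\rho\nu<1$, then $\mathbf k_t$ is bounded in $t$. If $\rho\nu\ge1$, take $T<\infty$ from Lemma 1(ii) for $f=s_0k-I\mathbf 1$. For $t\ge T$,

$$u_{s,t}-u_{s,T}\le u_{s_0,t}-u_{s_0,T}\le0 .$$

In both cases $\langle u_{s,t},X_\infty\rangle\le C\delta|X_\infty|$ for all $t$, with $C$ independent of $\delta$. So $s$ is admissible when $\delta$ is small, and $s^*>I/b^*$.

Finally, let $\rho\nu\ge1$. The equation $A\omega=\gamma\omega$ can be written as

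$$\omega=\rho\sum_j\omega^j\int_0^\infty e^{-\gamma r}e^{-Br}\xi_j\,dr .$$

Thus $\bar a$ is an average of the continuous functions $b_j(r)$ with everywhere positive weights. So $b^*\le\bar a$ exactly when these functions all equal the same constant. ∎

### A.2 Proof of the result of Section 4

**Proof of Proposition 4.1.** We have $\Gamma=\nu\,q\mathbf 1^{\top}$. If $\rho\nu<1$, this gives $\bar p=(1-\rho\nu)p+\rho\nu q$. If $\rho\nu\ge1$, it gives $\bar p=q$.

For $x\in\mathcal C$, we have $x^i=q_i|x|$ and $|e^{Ar}x|=e^{-\beta(1-\rho\nu)r}|x|$. Hence

$$\langle u_{s,t},X_\infty\rangle=(sb-I)\,\rho\,|X_\infty|\int_0^te^{-\beta(1-\rho\nu)r}\,dr .$$

If $\rho\nu\ge1$, every $s\le I/b=I/\bar a$ is admissible, so $s^*=I/b$. If $\rho\nu<1$, the integral increases to $1/(\beta(1-\rho\nu))$. The supremum of the values of $s$ for which $u_{s,t}\in\mathcal U$ for all $t$ is then

$$\frac{I+\kappa\beta(1-\rho\nu)/\rho}{b},$$

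which proves (2).

The process $|X|$ is Markov. It decays at rate $\beta$ and jumps by $\alpha v$ with intensity $\mu_0+|X|$. For exponential impacts, its stationary law is a Gamma law; compare Dassios and Zhao [18]. Indeed, let $\Phi(z)=\mathbb Ee^{-z|X_\infty|}$ for $z>0$. Stationarity applied to the test function $y\mapsto e^{-zy}$ gives

$$-\beta z\,\Phi'(z)=\frac{\alpha z}{1+\alpha z}\big(\mu_0\Phi(z)-\Phi'(z)\big),$$

that is,

$$\frac{\Phi'(z)}{\Phi(z)}=-\frac{\mu_0/\beta}{z+1/\alpha-1/\beta}.$$

So $|X_\infty|$ is Gamma with rate $\kappa=1/\alpha-1/\beta$, and $\kappa\beta=(1-\nu)/\nu$.

Finally, on the event that a founder has arrived within the last unit of time, $|X_\infty|\ge\alpha e^{-\beta}v$, where $v$ is its impact. If $F$ has no exponential moment, then $\kappa=0$. In that case $1/s^*=\max(\bar a,b)/I$, which is the CUSUM constant of Theorem 3.3. ∎
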